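# Near-Optimal Deflation Spaces for the Conjugate Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saad, Yeung, Erhel, and Guyomarc'h bounded the error of the deflated conjugate gradient algorithm in terms of the condition number of the deflated matrix. We show that the rate which their theorem gives for a deflation space $Z$ is retained by $k$ explicit vectors of $Z$, provided $k\ge\rho:=\dim(Z+AZ)-\dim Z$. The price is a delay, to which only one outlying eigenvalue in every $k-\rho+1$ contributes. In particular, every symmetric positive definite matrix of order $n>k$ has $k$ deflation vectors with which the algorithm terminates in $\lfloor n/(k+1)\rfloor$ steps. For simple eigenvalues, the smallest worst-case error that $k$ vectors can give at step $j$ is the $(k+1)$st root of the undeflated worst-case error at step $(k+1)j+k$, and one fixed space attains it at all steps. Both statements hold up to a factor polynomial in the condition number and the inverse relative eigenvalue gap. For the eigenvalues $i^\gamma$, $0\ne\gamma<2$, and small tolerances, we find the optimal number of steps up to constant factors. All results assume exact arithmetic.

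**Key words.** conjugate gradient, deflation, interlacing, superlinear convergence, multiple right-hand sides

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

Deflation accelerates the conjugate gradient (CG) algorithm for a symmetric positive definite (SPD) system $Ax=b$ by adding the $k$ columns of a matrix $W$ to the search space. It goes back to Nicolaides [17] and Dostál [5]. The main convergence theorem of Saad, Yeung, Erhel, and Guyomarc'h [18, Theorem 4.3] states that their Deflated-CG algorithm satisfies

$$\|x_*-x_j\|_A\le 2\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^j\|x_*-x_0\|_A, \tag{1.1}$$

where $\kappa$ is the ratio of the extreme positive eigenvalues of the deflated matrix. The eigenvectors of the $k$ smallest eigenvalues give $\kappa=\lambda_n/\lambda_{k+1}$, and this has remained the usual benchmark. Later work estimates $\kappa$ for other spaces [10, 15], analyzes perturbed eigenvectors [4, 15], or computes the eigenvectors more efficiently [19]. As a function of $\kappa$ alone, the rate in (1.1) cannot be improved.

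In this paper we obtain the same rate from fewer vectors. Let $Z$ be any deflation space, and let $\rho=\dim(Z+AZ)-\dim Z$. Thus $\rho=0$ for eigenvectors and $\rho\le1$ for a Krylov subspace, however large. For $\rho\le k\le\dim Z$ we construct $k$ vectors with which Deflated-CG converges at the rate (1.1) of the whole space $Z$, after an explicit delay (Theorem 4.2). The case $k=\dim Z$ is (1.1). Deflating $k$ eigenvectors *subtracts* $k$ from the number of outlying eigenvalues. Our vectors *divide* this number by $k-\rho+1$, because they make the remaining outliers coincide in groups. The iteration and its cost per step are unchanged.

We then ask how much any $k$ vectors can achieve. For simple eigenvalues, Theorem 4.6 expresses the best worst-case error through the convergence curve of undeflated CG, up to a factor that depends only on the condition number and the smallest relative gap. Theorem 5.1 gives a comparable bound, with one more vector, from a single CG run whose starting vector has no very small eigencomponent. For power-law spectra, Theorem 7.2 gives step counts that are sharp up to constants. For instance, let $\lambda_i=i$ and $\kappa=\lambda_n/\lambda_{k+1}$, and let $\log(1/\varepsilon)$ lie between a constant and $\lfloor\kappa\rfloor$. Then the count $\sqrt\kappa\log(1/\varepsilon)$ given by (1.1) drops to $\sqrt{\kappa\log(1/\varepsilon)}$, and no $k$ vectors give a smaller order.

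Several ingredients are known. The converse of the interlacing theorem is due to Fan and Pall [8], and the formula for a single constraint vector is in Golub [12]. Greif and Varah [14] used interlacing to minimize condition numbers under low-rank modifications. Farrell [9] showed that an update of rank $k$ multiplies the number of distinct eigenvalues of a diagonalizable matrix by at most $k+1$. Erhel and Guyomarc'h [7] observed that, after an initial projection, a Krylov subspace can be deflated through its last direction. The closest result in purpose is that of Neuenhofen and Groß [16], who trade stored Lanczos vectors for matrix-vector products in a different recycling algorithm. Our polynomial estimates build on the theory of outliers and superlinear convergence [1, 2]. We are not aware of earlier versions of the four theorems just described.

## 2. The deflated spectrum

Let $A$ be SPD with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and spectrum $\Lambda$, and put $\Omega=[\lambda_1,\lambda_n]$. We use the same letter for a matrix of full column rank and for its range. The *compression* of a symmetric matrix to a subspace is the symmetric operator obtained by restricting its quadratic form to that subspace.

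Let $W$ have $k<n$ columns. The deflated matrix

$$B_W=A-AW(W^TAW)^{-1}W^TA$$

has null space $W$ and is positive definite on $W^\perp$. Denote its positive eigenvalues by $\nu_1\le\dots\le\nu_{n-k}$ and the set of them by $\Sigma(W)$. We put $\Sigma(\mathbf R^n)=\emptyset$. Deflated-CG starts from a residual $r_0\perp W$, and its residuals are those of CG applied to $B_W$ on $W^\perp$ [18, Theorem 4.6]. Define

$$E_j(W)=\max_{0\ne r_0\perp W}\frac{\|x_*-x_j\|_A}{\|x_*-x_0\|_A},\qquad \phi_j(S)=\min_{\deg p\le j,\ p(0)=1}\ \max_{x\in S}|p(x)|.$$

Greenbaum [13] proved that, for an SPD matrix with spectrum $S$, the largest relative energy error after $j$ CG steps is exactly $\phi_j(S)$. The following lemma collects standard facts.

**Lemma 2.1.** *The compression of $A^{-1}$ to $W^\perp$ has eigenvalues $1/\nu_i$. Moreover,*

$$\lambda_i\le\nu_i\le\lambda_{i+k},\qquad i=1,\dots,n-k, \tag{2.1}$$

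$$E_j(W)=\phi_j(\Sigma(W)). \tag{2.2}$$

*Proof.* Let $\Pi$ be the orthogonal projector onto $W^\perp$. For $r\perp W$ we have $B_W\Pi A^{-1}r=B_WA^{-1}r=r$. Hence the compression is the inverse of $B_W$ on $W^\perp$, and Cauchy's interlacing theorem gives (2.1). It also follows that $\|x_*-x_j\|_A^2=r_j^TA^{-1}r_j$ is the squared energy error of CG for $B_W$. Greenbaum's theorem gives (2.2). ∎

We call the intervals $[\lambda_i,\lambda_{i+k}]$ *windows*. By (2.1), the set $\Sigma(W)$ meets every window. One point can lie in $k+1$ windows, so this requirement leaves room for a very small set.

## 3. The reduction algorithm

We begin with the classical inverse eigenvalue problem for one constraint [12].

**Lemma 3.1.** *Let $0<a_0\le t_1\le a_1\le\dots\le t_d\le a_d$. There is a unit vector $c=(c_0,\dots,c_d)^T$ such that*

$$\frac{\prod_{l=1}^d(1-x/t_l)}{\prod_{l=0}^d(1-x/a_l)}=\sum_{i=0}^d\frac{c_i^2}{1-x/a_i}. \tag{3.1}$$

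*The compression of $D=\operatorname{diag}(1/a_0,\dots,1/a_d)$ to $c^\perp$ has eigenvalues $1/t_1,\dots,1/t_d$.*

*Proof.* If all the inequalities are strict, partial fractions give

$$c_i^2=\frac{\prod_{l}(1-a_i/t_l)}{\prod_{l\ne i}(1-a_i/a_l)}.$$

The numerator and denominator each have $i$ negative factors, so the quotient is positive. In general, cancel equal neighbors in the chain until it is strict, and set $c_i=0$ for each canceled $a_i$. Taking $x=0$ shows that $\|c\|_2=1$.

Let $D'$ be the compression. By Cramer's rule, the right-hand side of (3.1) is

$$c^T(I-xD)^{-1}c=\det(I-xD')/\det(I-xD).$$

Hence $\det(I-xD')=\prod_l(1-x/t_l)$. ∎

Now let $Z$ be any subspace of dimension $N$, and define

$$\rho=\dim(Z+AZ)-N,\qquad U=Z\cap AZ,\qquad W_0=Z\cap U^\perp.$$

Then $\dim U=N-\rho$ and $\dim W_0=\rho$. Let $u_l$ be orthonormal eigenvectors of the compression of $A^{-1}$ to $U$, with eigenvalues $1/\theta_l$, where $\theta_1\le\dots\le\theta_{N-\rho}$.

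These vectors can be computed without solving systems with $A$. If $Y$ is a basis of $\{y\in Z:Ay\in Z\}$, then

$$(AY)^TAY\,y_l=\theta_l\,Y^TAY\,y_l,\qquad u_l=AYy_l. \tag{3.2}$$

This is a harmonic projection of the kind used in [18, section 5.1].

**Lemma 3.2.** *Let $W=W_0+W_1$ with $W_1\subset U$. The compression of $A^{-1}$ to $W^\perp$ is the direct sum of its compressions to $Z^\perp$ and to $U\cap W_1^\perp$.*

*Proof.* The space $W^\perp$ is the orthogonal sum of these two spaces. If $u\in U$, then $A^{-1}u\in Z$, so $v^TA^{-1}u=0$ for every $v\in Z^\perp$. ∎

Thus, once $W_0$ is deflated, the $u_l$ are exact eigenvectors of the deflated matrix, even if they are far from eigenvectors of $A$. We distribute them cyclically into classes and apply Lemma 3.1 to all classes but one.

**Algorithm 3.3.** Reduction of $Z$ to $k$ vectors.

1. *Choose $k<n$ with $\rho\le k\le N$. Set $K=k-\rho+1$.*
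2. *Compute $W_0$ and the pairs $(\theta_l,u_l)$ of* (3.2).
3. *For $s=1,\dots,K-1$, Do:*
4. &emsp;*Set $d_s=\lfloor(N-\rho-s)/K\rfloor$.*
5. &emsp;*Compute $c$ from* (3.1) *with $d=d_s$, $a_i=\theta_{s+iK}$, and $t_i=\theta_{iK}$.*
6. &emsp;$w_s=\sum_{i=0}^{d_s}c_iu_{s+iK}$
7. *EndDo*
8. *Use $W=[W_0,w_1,\dots,w_{K-1}]$ in Deflated-CG.*

**Proposition 3.4.** *The matrix $W$ has $k$ independent columns, all in $Z$, and*

$$\Sigma(W)=\Sigma(Z)\cup T,\qquad T=\{\theta_{iK}:1\le i\le (N-\rho)/K\}. \tag{3.3}$$

*Proof.* Let $U_s$ be the span of the $u_l$ with $l\equiv s\pmod K$. These spaces are orthogonal in both the Euclidean and the $A^{-1}$ inner product, and $w_s$ is a unit vector of $U_s$. By Lemma 3.2, the compression of $A^{-1}$ to $W^\perp$ splits into its compressions to $Z^\perp$, to $U_0$, and to the spaces $U_s\cap w_s^\perp$. The first contributes $\Sigma(Z)$ and the second contributes $T$. By Lemma 3.1, the others contribute only points of $T$. ∎

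## 4. Theoretical considerations

We first bound $\phi_j$ on an interval together with finitely many points. Estimates of this type go back to [1]. Our proof takes the polynomial part of an analytic function, a device of Faber used extensively by Widom [21].

**Lemma 4.1.** *Let $0<\alpha<\beta$, $\kappa=\beta/\alpha$, and $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Suppose that a finite set $S\subset(0,\infty)$ has $m$ points outside $[\alpha,\beta]$, of which $\mu_1,\dots,\mu_\ell$ are those below $\alpha$. Then*

$$\phi_j(S)\le(2+8\ell)\,\Gamma\,q^{\,j-m},\qquad \Gamma=\prod_{i=1}^\ell\frac{4\alpha}{\mu_i}.$$

*Proof.* Since $\phi_j\le1$, we may assume $j\ge m$. Each point $\mu>\beta$ is removed by the factor $1-x/\mu$, whose modulus is at most one on $[0,\beta]$. This leaves degree $t=j-m+\ell$ for the other points. If $\ell=0$, the Chebyshev polynomial finishes the proof.

For the general case, write

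$$x=\tfrac12(\alpha+\beta)-\tfrac14(\beta-\alpha)(z+z^{-1}),\qquad 0<|z|\le1.$$

The unit circle corresponds to $[\alpha,\beta]$. A point $x\in[0,\alpha)$ corresponds to $z_x=(1-\tau_x)/(1+\tau_x)\in[q,1)$, where $\tau_x=\sqrt{(\alpha-x)/(\beta-x)}$. In particular $z_0=q$. Put

$$\mathcal B(z)=\prod_{i=1}^\ell\frac{z-z_{\mu_i}}{1-z_{\mu_i}z}=\sum_{l\ge0}e_lz^l,\qquad \omega=\sum_{l\ge0}|e_l|.$$

Hardy's inequality [6] says that $\sum_l|f_l|/(l+1)\le\pi\|f\|_{H^1}$ for $f=\sum_l f_lz^l$. On the unit circle $|\mathcal B'|$ is a sum of $\ell$ Poisson kernels, so $\|\mathcal B'\|_{H^1}=\ell$. Hence $\omega\le1+\pi\ell$.

The function $P(x)=\sum_{l=0}^te_l(z^{l-t}+z^{t-l})$ is a real polynomial in $x$ of degree at most $t$, and

$$|P(x)-z^{-t}\mathcal B(z)|=\Big|\sum_{l\le t}e_lz^{t-l}-\sum_{l>t}e_lz^{l-t}\Big|\le\omega. \tag{4.1}$$

Therefore $|P|\le1+\omega$ on $[\alpha,\beta]$ and at the $\mu_i$, while $|P(0)|\ge X-\omega$ with $X=q^{-t}|\mathcal B(q)|$. It follows that

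$$\phi_j(S)\le(1+2\omega)/X. \tag{4.2}$$

Indeed, this is trivial if $X\le1+2\omega$, and otherwise $(1+\omega)/(X-\omega)\le(1+2\omega)/X$.

Finally, for $0<\mu<\alpha$,

$$\frac{z_\mu-q}{1-qz_\mu}=\frac{\tau_0-\tau_\mu}{\tau_0+\tau_\mu}\ge\frac{\tau_0^2-\tau_\mu^2}{4\tau_0^2}=\frac{\mu(\beta-\alpha)}{4\alpha(\beta-\mu)}\ge\frac{q\mu}{4\alpha}.$$

Thus $X\ge q^{m-j}/\Gamma$. Also $1+2\omega\le3+2\pi\ell\le2+8\ell$ for $\ell\ge1$. ∎

We can now prove the main result.

**Theorem 4.2.** *Let $Z$ be any subspace, let $W$ be the $k$ vectors given by Algorithm* 3.3*, and let $K=k-\rho+1$. Let $[\alpha,\beta]$, with $0<\alpha<\beta$, be any interval containing $\Sigma(Z)$, and put $\kappa=\beta/\alpha$. For every right-hand side, Deflated-CG with $W$ satisfies*

$$\|x_*-x_j\|_A\le(2+8\ell)\,\Gamma\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^{j-m}\|x_*-x_0\|_A. \tag{4.3}$$

*Here $m$ counts the points of $T$ outside $[\alpha,\beta]$, $\ell$ counts those below $\alpha$, and $\Gamma=\prod_{\mu\in T,\,\mu<\alpha}4\alpha/\mu$. If $A$ has $M_-$ eigenvalues below $\alpha$ and $M_+$ above $\beta$, counted with multiplicity, then*

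$$\ell\le\frac{M_-}{K},\qquad m\le\left\lceil\frac{M_-+M_+}{K}\right\rceil,\qquad \Gamma\le\Big(\prod_{\lambda_i<\alpha}\frac{4\alpha}{\lambda_i}\Big)^{1/K}. \tag{4.4}$$

*Proof.* The bound (4.3) follows from (2.2), (3.3), and Lemma 4.1.

By interlacing for the compression to $U$, we have $\theta_l\ge\lambda_l$, and at most $M_+$ of the $\theta_l$ exceed $\beta$. Hence $\ell\le\lfloor M_-/K\rfloor$ and $m-\ell\le\lceil M_+/K\rceil$, which gives the first two inequalities in (4.4). If $\theta_{iK}<\alpha$, then

$$\Big(\frac{4\alpha}{\theta_{iK}}\Big)^K\le\prod_{l=(i-1)K+1}^{iK}\frac{4\alpha}{\lambda_l}.$$

All factors in (4.4) exceed one, so multiplying over $i$ gives the third. ∎

When $k=N$, the set $T$ is empty and (4.3) is exactly (1.1). For smaller $k$, the convergence factor is still that of $Z$. If $Z$ has so little structure that $\rho=N$, no reduction is obtained.

For the rest of this section let $K=k+1$. Denote by $W_*$ the output of Algorithm 3.3 for $Z=\mathbf R^n$. Then $\rho=0$, $\theta_l=\lambda_l$, and $\Sigma(Z)$ is empty. Thus $W_*$ satisfies (4.3) for *all* intervals $[\alpha,\beta]$ at once.

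**Corollary 4.3.** *Let $d=\lfloor n/(k+1)\rfloor$. Then*

$$E_j(W_*)=\phi_j(\{\lambda_K,\lambda_{2K},\dots,\lambda_{dK}\}).$$

*This never exceeds the worst-case error for the eigenvectors of the $k$ smallest eigenvalues, and it vanishes at $j=d$. If the eigenvalues are simple, every $W$ with $k$ columns needs at least $d$ steps to terminate in the worst case, and every $W$ spanned by $k$ eigenvectors needs $n-k$.*

*Proof.* The first statements follow from (2.2) and (3.3), since $\Sigma(W_*)\subset\{\lambda_{k+1},\dots,\lambda_n\}$. For the last ones, note that $\phi_j(S)=0$ only if $|S|\le j$. Simple eigenvalues provide $d$ disjoint windows, and deflating $k$ eigenvectors leaves $n-k$ distinct eigenvalues. ∎

### 4.1. The best deflation space

Call a polynomial $p$ *admissible* if $p(0)=1$ and all its zeros lie in $\Omega$. On subsets of $\Omega$ it suffices to consider such polynomials. Indeed, $|1-cx|=x|1/x-c|$, and for $x\in\Omega$ this does not increase when $c\in\mathbf C$ is replaced by the nearest point of $[1/\lambda_n,1/\lambda_1]$.

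**Proposition 4.4.** *For every SPD matrix $A$,*

$$\min_{\dim W=k}E_j(W)=\min_{\deg p\le j,\ p(0)=1}\ \max_{1\le i\le n-k}\ \min_{\lambda_i\le x\le\lambda_{i+k}}|p(x)|. \tag{4.5}$$

*No SPD preconditioner $M^{-1}=I+F$ with $\operatorname{rank}F\le k$ gives CG a smaller worst-case error.*

*Proof.* Let $\varepsilon$ be the right-hand side, which is attained by an admissible $p$. Every set $S$ that meets all windows has $\phi_j(S)\ge\varepsilon$. This applies to $\Sigma(W)$. It also applies to the spectrum of $A+A^{1/2}FA^{1/2}$: if $F$ has $f$ negative eigenvalues, Weyl's inequalities place the $(i+f)$th eigenvalue of this matrix in the $i$th window.

Conversely, let $\nu_i$ be the smallest $x\ge\lambda_i$ with $|p(x)|\le\varepsilon$. These numbers are nondecreasing and satisfy (2.1). The theorem of Fan and Pall [8] states that, for any such numbers, some compression of $A^{-1}$ to a real subspace of dimension $n-k$ has eigenvalues $1/\nu_i$. Take $W$ to be the orthogonal complement of that subspace. ∎

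We now evaluate (4.5) and compare it with $E_j(W_*)$. Assume that $n\ge2$ and that the eigenvalues are simple, and put

$$\delta=\min_i\frac{\lambda_{i+1}-\lambda_i}{\lambda_{i+1}+\lambda_i},\qquad R=\frac{\lambda_n}{\lambda_1}\Big(1+\frac1\delta\Big)^2,\qquad O_x=\big((1-\delta)x,(1+\delta)x\big).$$

The intervals $O_{\lambda_i}$ are disjoint, and each $O_x$ contains at most one eigenvalue. For admissible $P$, let $\mathcal N_P(y)$ count its zeros in $(0,y]$ with multiplicity. For $x\in\Omega$ define

$$g_x(y)=\log\frac{\max\{|y-x|,\delta x\}}{y},\qquad G_P(x)=\sum_{P(y)=0}g_x(y),$$

where the sum also counts multiplicity. Then $\log|P(x)|\le G_P(x)$, with equality if $O_x$ contains no zero of $P$.

On $[\lambda_1,\infty)$, the function $g_x$ decreases from a value at most $\log(\lambda_n/\lambda_1)$ to $-\log(1+1/\delta)$, and then increases to zero. Its total variation is therefore at most $\log R$. Moreover, all its values lie in an interval of length at most $\log R$ that does not depend on $x$. Since $G_P(x)=-\int_{\lambda_1}^\infty\mathcal N_P\,dg_x$, any two admissible polynomials satisfy

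$$|G_P(x)-G_Q(x)|\le\sup_y|\mathcal N_P(y)-\mathcal N_Q(y)|\,\log R. \tag{4.6}$$

**Lemma 4.5.** *Let $K\ge1$ be any integer. Let $Q$ be admissible of degree less than $n$, with simple zeros and an eigenvalue strictly between any two of them. Put $\varepsilon=\max_\Lambda|Q|$. Call an eigenvalue $\lambda$* free *if $O_\lambda$ contains no zero of $Q$. Call a point $x\in\Omega$* high *if $G_Q(x)>\log\varepsilon+4K\log R$.*

(a) *Each $O_x$ contains at most two zeros of $Q$, and a free eigenvalue is not high.*

(b) *Let $x<x'$, with $x\in\Omega\cup\{0\}$ and $x'\in\Omega$. Suppose that $[x,x']$ contains a free eigenvalue and that $I=((1-\delta)x,(1+\delta)x')$ contains at most $4K$ zeros of $Q$. Then some nonzero point among $x,x'$ is not high.*

(c) *If $p$ is admissible and $|K\mathcal N_p-\mathcal N_Q|\le3K$ everywhere, then $|p|\le R^7\varepsilon^{1/K}$ at every point of $\Omega$ that is not high.*

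*Proof.* (a) Three zeros in $O_x$ would enclose two eigenvalues. If $\lambda$ is free, then $G_Q(\lambda)=\log|Q(\lambda)|\le\log\varepsilon$.

(b) Let $\lambda$ be the free eigenvalue. For $s\in[x,x']\cap\Omega$, the zeros $y$ outside $I$ contribute $V(s)=\sum_y\log|1-s/y|$ to $G_Q(s)$. The function $V$ is concave on $[x,x']$, and it is nonincreasing there if $x=0$. Hence $V(s)\le V(\lambda)$ at some nonzero endpoint $s$. Each zero in $I$ contributes at most $\log R$ to $G_Q(s)-G_Q(\lambda)$, so $s$ is not high.

(c) By (4.6) applied to $p^K$ and $Q$,

$$K\log|p(x)|\le G_Q(x)+3K\log R\le\log\varepsilon+7K\log R.\qquad∎$$

**Theorem 4.6.** *Let $A$ have simple eigenvalues. For every $j\ge0$ and every $W$ with $k$ columns,*

$$E_j(W)\ge R^{-1}\phi_{(k+1)j+k}(\Lambda)^{1/(k+1)}, \tag{4.7}$$

$$E_j(W_*)\le R^{7}\,\phi_{(k+1)j+k}(\Lambda)^{1/(k+1)}. \tag{4.8}$$

*Proof.* Let $K=k+1$ and $J=Kj+k$.

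*Lower bound.* Let $\varepsilon=E_j(W)$. Choose an admissible $p$ of degree $t\le j$ with $|p|\le\varepsilon$ on $\Sigma(W)$. Denote its zeros by $y_1\le\dots\le y_t$, and put $y_0=\lambda_1$ and $y_{t+1}=\lambda_n$. On each $[y_l,y_{l+1}]$ the function $\log|p|$ is concave, so the subset where $|p|>\varepsilon$ is an interval. This interval cannot contain a window. Hence it contains at most $k$ eigenvalues.

We can therefore choose admissible $p_1,\dots,p_k$ of degree $t+1$, each with one zero taken from each $[y_l,y_{l+1}]$, whose product vanishes at all eigenvalues where $|p|>\varepsilon$. Let $p_0$ be obtained from $p$ by moving one zero to $\lambda_i$ in each $O_{\lambda_i}$ that contains a zero. Then $|\mathcal N_{p_s}-\mathcal N_p|\le1$ for $s=0,\dots,k$.

The product $P=p_0p_1\cdots p_k$ has degree at most $J$. If $P(\lambda_i)\ne0$, then $|p(\lambda_i)|\le\varepsilon$ and $O_{\lambda_i}$ contains no zero of $p$. In that case (4.6), applied to $P$ and $p^K$, gives $|P(\lambda_i)|\le(R\varepsilon)^K$. This proves (4.7).

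*Upper bound.* If $J\ge n$, both sides of (4.8) vanish by Corollary 4.3. Otherwise let $Q$ attain $\phi_J(\Lambda)$. By the alternation theorem, $Q$ alternates in sign at $J+1$ eigenvalues. It therefore has $J$ zeros $y_1<\dots<y_J$ and satisfies the hypotheses of Lemma 4.5.

For a high point $\mu\in\Sigma(W_*)$, let $t(\mu)$ be the number of zeros below $(1+\delta)\mu$. Since $\mu$ is an eigenvalue that is not free, $y_{t(\mu)}\in O_\mu$. Put $t(0)=0$. We claim that

$$t(\mu')-t(\mu)\ge K$$

whenever $\mu<\mu'$ are high points of $\Sigma(W_*)$, and also when $\mu=0$ and $\mu'$ is such a point. Suppose not. The interval $(\mu,\mu']$ contains at least $K$ eigenvalues, so one of them is free. Moreover, $((1-\delta)\mu,(1+\delta)\mu')$ contains at most $K+1$ zeros. This contradicts Lemma 4.5(b).

It follows that the indices $t(\mu)$ lie in distinct blocks $\{lK,\dots,lK+k\}$, $1\le l\le j$. Select one zero of $Q$ from each block. If the block contains an index $t(\mu)$, select $y_{t(\mu)}$ and then move it to $\mu$. Let $p$ be the admissible polynomial with these $j$ zeros.

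Before the moves, the counting function lies between $\lfloor\mathcal N_Q/K\rfloor-1$ and $\lfloor\mathcal N_Q/K\rfloor$. The moves take place in disjoint intervals, so they change it by at most one. Hence $|K\mathcal N_p-\mathcal N_Q|\le3K$. Since $p$ vanishes at the high points of $\Sigma(W_*)$, Lemma 4.5(c) gives (4.8). ∎

In particular $E_j(W_*)\le R^8E_j(W)$ for all $j$ and all $W$ with $k$ columns. The factor is large, but it does not depend on $j$ or $k$. Since $\phi_{9j}\le\phi_j^9$, the space $W_*$ reaches any tolerance $\varepsilon\le1/R$ within nine times the worst-case step count of the best $W$.

## 5. Systems with multiple right-hand sides

Suppose that a first system has been treated by $N$ steps of CG and that more right-hand sides follow. The method of [7] keeps the whole Krylov subspace $Z=\mathcal K_N(A,v)$, whereas [18] keeps $k$ approximate eigenvectors. Since $\rho\le1$, Theorem 4.2 shows that $k$ vectors retain the convergence factor of the whole subspace, with at most $N/k$ outliers. We now show that these vectors also come close to the limit (4.7).

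**Theorem 5.1.** *Let $A$ have simple eigenvalues. Let $v$ be a unit vector whose components in an orthonormal eigenbasis all have modulus at least $\zeta>0$. Let $k\ge1$ and $N=k(j+1)<n$, and let $W$ be the reduction of $Z=\mathcal K_N(A,v)$ to $k$ vectors. Then*

$$E_j(W)\le R^7\big(\phi_{N-1}(\Lambda)/\zeta\big)^{1/k}\le R^8\zeta^{-1/k}\min_{\dim W'=k-1}E_j(W').$$

*Proof.* The second inequality is (4.7) with $k-1$ in place of $k$. For the first, note that $\rho=1$, $K=k$, and $U=A\mathcal K_{N-1}(A,v)$.

Let $Q$ minimize $\|Q(A)v\|_2$ subject to $Q(0)=1$ and $\deg Q\le N-1$. Then $\max_\Lambda|Q|\le\phi_{N-1}(\Lambda)/\zeta$ and $Q(A)v\perp U$. The latter says that $Q$ is an orthogonal polynomial of degree $N-1$ for positive weights on $\Lambda$. By the standard properties of the zeros of such polynomials [20, Chapter III], Lemma 4.5 applies to $Q$.

If $Q(x)=(x-\theta)f(x)$, then $u=Af(A)v$ is a nonzero vector of $U$, and

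$$A^{-1}u-u/\theta=-Q(A)v/\theta\perp U.$$

So the zeros of $Q$ are the $\theta_l$, and $T$ consists of every $K$th zero. In particular $|T|=j$.

By Lemma 3.2, the positive eigenvalues $\xi_1\le\dots\le\xi_{n-1}$ of $B_{W_0}$ are the zeros of $Q$ together with the positive eigenvalues of $B_Z$. Assign each index to one of these two lists accordingly. Since $\lambda_i\le\xi_i\le\lambda_{i+1}$, a zero of $Q$ in $O_{\lambda_i}$ must have index $i-1$ or $i$.

Let $h_1<\dots<h_t$ be the high points of $\Sigma(Z)$, and put $h_0=0$. Fix $1\le l\le t$. Write $h_{l-1}=\xi_a$ and $h_l=\xi_{a'}$ with indices assigned to $B_Z$, taking $a=0$ if $l=1$. The eigenvalues $\lambda_{a+1},\dots,\lambda_{a'}$ lie in $[h_{l-1},h_l]$. Zeros of $Q$ in their neighborhoods $O_{\lambda_i}$ have indices strictly between $a$ and $a'$. There are only $a'-a-1$ such indices, so one of these eigenvalues is free.

Enclose this eigenvalue between consecutive points $x<x'$ of the set

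$$\{h_{l-1},h_l\}\cup\big(T\cap[h_{l-1},h_l]\big).$$

The interval $(x,x')$ contains at most $K-1$ zeros of $Q$. Hence $((1-\delta)x,(1+\delta)x')$ contains at most $K+3\le4K$. By Lemma 4.5(b), some point of $T\cap(h_{l-1},h_l)$ is not high.

For each $l$, move one such point to $h_l$, and let $p$ be the admissible polynomial whose zeros are the resulting $j$ points. It vanishes at every high point of $\Sigma(W)=\Sigma(Z)\cup T$. The moves take place in disjoint intervals, so $|K\mathcal N_p-\mathcal N_Q|\le2K$. Lemma 4.5(c) completes the proof. ∎

If $v$ is uniformly distributed on the sphere, a given component has modulus below $s$ with probability at most $s\sqrt n$. One may therefore take $\zeta=\eta n^{-3/2}$ with probability at least $1-\eta$. The bound then holds for all later right-hand sides, including those that depend on earlier solutions.

## 6. Practical considerations

Once $W$ has been formed, the storage and the work per step are those of Deflated-CG with any other $k$ vectors. A split preconditioner is included by applying the construction to the preconditioned matrix.

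In the setting of section 5, the Krylov basis need not be stored. The space $W_0$ is spanned by the last CG direction. With the earlier directions as $Y$, the two matrices in (3.2) are tridiagonal and diagonal, and they are determined by the CG coefficients [18, Theorem 5.2]. A second pass through the recurrence accumulates $W$. Forming $W$ and $AW$ thus takes at most $2N+k$ products with $A$ and $O(kn+N^2)$ storage.

The construction relies on exact multiplicities, which a perturbation of $W$ destroys. For outliers at the lower end of the spectrum, the effect is controlled as follows.

**Proposition 6.1.** *In Theorem* 4.2 *take $\beta=\lambda_n$, so that $m=\ell$, and let $q=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Let $\widetilde W$ have $k$ columns, and suppose that the orthogonal projectors onto $W$ and $\widetilde W$ differ by $\eta\le\lambda_1/(2\alpha)$ in the $2$-norm. Then*

$$E_j(\widetilde W)\le\Gamma q^{-\ell}\left((3+2\pi\ell)\,q^j+8\,\frac{j^2}{\kappa}\,\frac{\alpha}{\lambda_1}\,\eta\right).$$

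*Proof.* The numbers $1/\nu_i$ are the positive eigenvalues of $A^{-1/2}\Pi A^{-1/2}$, with $\Pi$ as in Lemma 2.1. Weyl's inequality gives $|1/\nu_i-1/\tilde\nu_i|\le\eta/\lambda_1$. Every $\tilde\nu_i$ is at most $\beta$. If $\tilde\nu_i<\alpha$, then $\nu_i\le2\alpha$, and so $|\nu_i-\tilde\nu_i|\le2\alpha^2\eta/\lambda_1$.

Take $P$, $X$, and $\omega$ from the proof of Lemma 4.1, with $\mathcal B=1$ if $\ell=0$. If $X\le\omega$, the asserted bound exceeds one. Otherwise $\omega<X\le q^{-j}$, and (4.1) gives $|P|\le2q^{-j}$ on $[0,\beta]$. By Markov's inequality, $|P'|\le4j^2q^{-j}/\beta$ there. Hence $|P|\le1+\omega+\chi$ on $\Sigma(\widetilde W)$, where $\chi=8j^2\alpha^2\eta q^{-j}/(\lambda_1\beta)$. The argument for (4.2) gives $E_j(\widetilde W)\le(1+2\omega+\chi)/X$, and $1/X\le\Gamma q^{j-\ell}$. ∎

This proposition concerns errors in $W$, not rounding errors in the iteration. Bounds that spend one step on each large outlier can fail in floating-point CG without reorthogonalization [11]. That reservation applies to our results as well, in particular to finite termination and to the case $\gamma<0$ below.

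## 7. Model problems

*Example* 1. Let $A=\operatorname{diag}(1,2,3,4,5)$ and $k=1$. Deflating any eigenvector leaves four distinct eigenvalues. Algorithm 3.3 gives $W_*=\frac18(\sqrt{45},0,\sqrt{10},0,3)^T$. The positive eigenvalues of $B_{W_*}$ are $2,2,4,4$, so every system is solved in two steps.

*Example* 2. Let $A$ have eigenvalues $1^\gamma,2^\gamma,\dots,n^\gamma$, where $0\ne\gamma<2$. The value $\gamma=2/D$ models the eigenvalue growth of a second-order elliptic operator in $D\ge2$ dimensions. Negative values model the decay for integral operators.

The lower bound for this example rests on the following lemma, which is in the spirit of the inequality of Coppersmith and Rivlin for equally spaced points [3].

**Lemma 7.1.** *Let $1\le M\le j$ be integers and $h=1/(100j)$. Suppose that, for every integer $l$ with $M\le l<100j$, the set $S$ contains a point $s^2$ with $lh\le s\le(l+1)h$. Then $\phi_j(S)\ge e^{-13M}$.*

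*Proof.* Let $p$ attain $\varepsilon=\phi_j(S)$, and put $r=\lceil j/M\rceil$. Define a polynomial $f$ of degree $r-1$ by $f(\sin^2\psi)=\sin^2(r\psi)/(r\sin\psi)^2$. Then $f(0)=1$ and $0\le f(x)\le\min\{1,1/(r^2x)\}$ on $(0,1]$. Put

$$D(x)=\prod_{l=1}^M\Big[\Big(1-\frac{x}{(lh)^2}\Big)f(x)\Big],\qquad F(x)=(1-x)^{9j}p(x)D(x).$$

On $[0,1]$, the $l$th factor of $D$ has modulus at most $\max\{1,(rlh)^{-2}\}\le(100M/l)^2$. Hence $|D|\le(100e)^{2M}\le e^{12M}$ there. Also $\deg(pD)\le3j$.

Let $\|F\|\ge1$ be the maximum of $|F|$ on $[0,1]$. We have $|pD|\le2^{9j}\|F\|$ on $[0,\frac12]$. Chebyshev's growth bound then gives $|pD|\le6^{3j}2^{9j}\|F\|$ on $[0,1]$. Consequently $|F|\le(3/4)^{3j}\|F\|$ on $[\frac34,1]$, and the maximum is attained at a point $s_0^2$ with $0\le s_0<\sqrt3/2$.

The polynomial $F(s^2)$ has degree at most $24j$. Consider the interval $[lh,(l+1)h]$ containing $s_0$. On it $s\le\sqrt3/2+0.01$, so Bernstein's inequality bounds the derivative of $F(s^2)$ by

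$$24j\|F\|/\sqrt{1-s^2}\le50j\|F\|.$$

This interval contains a point where $|F(s^2)|\le\varepsilon e^{12M}$: a zero of $D(s^2)$ if $l<M$, and the point given by the hypothesis otherwise. Thus $\|F\|\le\varepsilon e^{12M}+\frac12\|F\|$, and $\varepsilon\ge\frac12e^{-12M}\ge e^{-13M}$. ∎

Let $J(W,\varepsilon)$ be the smallest $j$ with $E_j(W)\le\varepsilon$. Put

$$d=\Big\lfloor\frac n{k+1}\Big\rfloor,\qquad L=\log\frac1\varepsilon,\qquad \sigma=\begin{cases}\gamma/2,&0<\gamma<2,\\ |\gamma|/(2+|\gamma|),&\gamma<0.\end{cases}$$

**Theorem 7.2.** *For the matrix of Example* 2 *there are constants $c,C>0$, depending only on $\gamma$, such that for $C\le L\le d$,*

$$c\,d^\sigma L^{1-\sigma}\le\min_{\dim W=k}J(W,\varepsilon)\le J(W_*,\varepsilon)\le C\,d^\sigma L^{1-\sigma}.$$

*Proof.* Let $K=k+1$.

*Upper bound.* Put $t=\lceil L\rceil$ if $\gamma>0$ and $t=\lceil d^\sigma L^{1-\sigma}\rceil$ if $\gamma<0$. In both cases $t\le2d^\sigma L^{1-\sigma}$, so Corollary 4.3 settles the case $t\ge d$.

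Otherwise apply Theorem 4.2 to the interval with endpoints $(tK)^\gamma$ and $n^\gamma$. Then $m\le t$ and

$$\sqrt\kappa\le(2d/t)^{|\gamma|/2}\le2^{|\gamma|/2}(d/L)^\sigma.$$

If $\gamma<0$, then $\ell=0$ and $\Gamma=1$. If $\gamma>0$, then $\Gamma=\prod_{i<t}4(t/i)^\gamma\le(4e^2)^t$. In either case $\log((2+8\ell)\Gamma)=O(L)$. Since $q\le e^{-2/\sqrt\kappa}$, a total of $t+O(\sqrt\kappa L)=O(d^\sigma L^{1-\sigma})$ steps suffices.

*Lower bound.* A subinterval of $(0,n]$ of length at least $K$ contains $K$ consecutive integers. By (2.1), it contains a point $y$ with $y^\gamma\in\Sigma(W)$. Since $\phi_j$ is invariant under scaling, we may check the hypothesis of Lemma 7.1 for $S=\Sigma(W)/y_0^\gamma$, with $y_0>0$ of our choice. The variables are related by $y=y_0s^{2/\gamma}$.

If $\gamma>0$, take $y_0=n$. The intervals of Lemma 7.1 correspond to subintervals of $(0,n]$ of length at least $nh(Mh)^{1/\sigma-1}$. This is at least $K$ when $100j\le d^\sigma M^{1-\sigma}$.

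If $\gamma<0$, take $y_0=50|\gamma|jK$. The corresponding intervals have length at least $2y_0h/|\gamma|=K$. They lie in $(0,n]$ if $y_0(Mh)^{2/\gamma}\le dK$, that is, if $100j\le(2/|\gamma|)^\sigma d^\sigma M^{1-\sigma}$.

In both cases, then, $E_j(W)\ge e^{-13M}$ whenever $1\le M\le j\le c_1d^\sigma M^{1-\sigma}$, where $c_1>0$ depends only on $\gamma$. Choose $0<c_2<1/13$ with $c_2^\sigma\le c_1$. For $1/c_2\le L\le d$, put

$$M=\lfloor c_2L\rfloor,\qquad j=\lfloor c_1d^\sigma M^{1-\sigma}\rfloor.$$

Then $1\le M\le j$ and $E_j(W)>\varepsilon$. Hence $J(W,\varepsilon)\ge j+1\ge c_1d^\sigma(c_2L/2)^{1-\sigma}$. ∎

For $L>d$, monotonicity in $\varepsilon$ and Corollary 4.3 show that the optimal count is of order $d$.

To compare with (1.1), let $d\ge3$. By (2.1), every $W$ with $k$ columns has

$$\kappa\ge\lambda_{n-k}/\lambda_{k+1}\ge(d-1)^{|\gamma|}.$$

So no choice of $W$ makes (1.1) guarantee fewer than order $d^{|\gamma|/2}L$ steps. For eigenvectors taken from the ends of the spectrum, this many steps are really needed as $k\to\infty$ with $d$ and $\varepsilon$ fixed. Indeed, $\Sigma(W)/K^\gamma$ then becomes dense between $1$ and $(d-1)^\gamma$, where the Chebyshev polynomial is optimal. The orders of the step counts, for $C\le L\le d$, are as follows.

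| Eigenvalues | Best count from (1.1) | Count with $W_*$ (optimal order) |
|---|---|---|
| $i^{2/3}$ | $d^{1/3}L$ | $d^{1/3}L^{2/3}$ |
| $i$ | $d^{1/2}L$ | $d^{1/2}L^{1/2}$ |
| $i^{-1}$ | $d^{1/2}L$ | $d^{1/3}L^{2/3}$ |
| $i^{-2}$ | $dL$ | $d^{1/2}L^{1/2}$ |

## 8. Conclusion

In exact arithmetic, the convergence factor that [18] proves for a large invariant or Krylov subspace can be kept with a few vectors, at the price of an explicit delay. These vectors make outlying eigenvalues coincide, and they can be much more effective than the same number of eigenvectors. The space $W_*$ is optimal up to the factor $R^8$ in the worst-case error for every simple spectrum, and up to a constant factor in the step count for the power-law spectra of section 7. We have not analyzed rounding errors in the iteration, and we do not know how to refine such a space from one system to the next in fixed storage.
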